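# The Information Cost of Constrained Differential Privacy for Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cormode, Kulkarni and Srivastava proposed seven structural properties for private mechanisms that report a count in $\{0,\dots,n\}$. They showed that all seven can be obtained for a small increase in the probability of a wrong answer. We ask whether the cost remains small for an analyst who post-processes the output. For pure $\epsilon$-differential privacy with $\epsilon\le1$, we determine this cost up to absolute constant factors, for every $n$ and all 128 combinations of properties.

If a mechanism is fair and row monotone, any geometric mechanism that can be recovered from it has privacy parameter $O(\epsilon^2+\epsilon/n)$. For $n\le1/\epsilon$, its unbiased estimates have worst-case variance $\Omega(n/\epsilon^2)$, which randomized response achieves without a trusted aggregator. A new mechanism with all seven properties matches both bounds. Row monotonicity is essential to this loss: we construct a mechanism with the other six properties that can be post-processed exactly into a geometric mechanism with parameter $c\epsilon$, for a very small absolute constant $c>0$.

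## I. Introduction

A private count is often the input to further analysis. It may be combined with prior knowledge, corrected for bias, or added to the counts of other groups. The value of a mechanism therefore depends on what can be inferred from its output.

The truncated geometric mechanism (GM) is the benchmark for such uses [2]. However, its raw outputs pile up at $0$ and $n$. Cormode, Kulkarni and Srivastava [1] introduced seven properties to exclude this and related behaviors. For example, *fairness* asks that the true count be reported equally often on every input. *Row monotonicity* asks that an output become no more likely as the input moves away from it. Their explicit fair mechanism (EM) has all seven properties, and its error probability exceeds that of GM by a factor of about $1+1/n$. This suggests that a suitably designed constrained mechanism could replace GM at little cost.

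**Measuring information.** We test this with two measures. The *effective budget* of a mechanism is the largest $\eta$ for which its output can be post-processed into that of GM with privacy parameter $\eta$. Its *variance* is the least worst-case variance of an unbiased estimate of the count. Table I gives the best values attainable.

| Required properties | Effective budget | Variance |
|---|---|---|
| Row monotonicity, with fairness, column honesty or column monotonicity | $\epsilon^2+\epsilon/n$ | $\min(\epsilon^{-3},\ n\epsilon^{-2})$ |
| Row monotonicity and weak honesty, with none of those three | $\epsilon\min(1,\frac1n+n\epsilon)$ | $\epsilon^{-2}/\min(1,\frac1n+n\epsilon)$ |
| Any other combination | $\epsilon$ | $\epsilon^{-2}$ |

*Table I. Optimal values for $\epsilon$-private mechanisms on $\{0,\dots,n\}$, up to absolute constant factors, for $n\ge1$ and $0<\epsilon\le1$.*

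We highlight three outcomes.

**• The constraints can square the privacy parameter.** For $n\ge1/\epsilon$, the best fair, row monotone mechanism spends a budget of $\epsilon$ and delivers $\Theta(\epsilon^2)$. This limits every possible improvement of EM that keeps these two properties.

**• For small groups, the benefit of the trusted aggregator is lost.** For $n\le1/\epsilon$, the same two properties force variance $\Omega(n/\epsilon^2)$. Variance of this order is obtained when each individual randomizes their own bit. When a total over many groups is wanted, biased estimators do not avoid the loss.

**• Six properties together cost only a constant factor.** Once row monotonicity is dropped, the remaining properties permit an effective budget of $\Omega(\epsilon)$. This is the hardest of our results. Its constant is far too small for practical use, and its purpose is to identify exactly which constraints cause an unbounded loss.

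**Outline.** Section II gives the model and discusses prior work. Section III proves the impossibility results. Section IV presents the matching mechanisms and completes the classification. The longest proof is in the Appendix.

## II. Preliminaries

### A. Model And Definitions

Let $n\ge1$, $[n]=\{0,\dots,n\}$, $0<\epsilon\le1$ and $\alpha=e^{-\epsilon}$. A *mechanism* is a column stochastic matrix $M$ indexed by $[n]\times[n]$, where $M(i,j)$ is the probability of output $i$ when the count is $j$. It is *$\epsilon$-private* if $\alpha M(i,j)\le M(i,j')$ whenever $|j-j'|=1$.

**Structural properties.** The properties of [1] are:

- *Row honesty* (RH): $M(i,j)\le M(i,i)$ for all $i,j$.
- *Row monotonicity* (RM): each row is nonincreasing away from its diagonal entry.
- *Column honesty* (CH): $M(i,j)\le M(j,j)$ for all $i,j$.
- *Column monotonicity* (CM): each column is nonincreasing away from its diagonal entry.
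- *Fairness* (F): all diagonal entries are equal.
- *Weak honesty* (WH): all diagonal entries are at least $1/(n+1)$.
- *Symmetry* (S): $M(i,j)=M(n-i,n-j)$ for all $i,j$.

RM implies RH, and CM implies CH, which implies WH. Together, F and CH imply RH.

**Utility of a mechanism.** For $\beta=e^{-\eta}$, the truncated geometric mechanism is $\mathrm{GM}_\eta(i,j)=c_i\beta^{|i-j|}$. Here $c_0=c_n=1/(1+\beta)$, and $c_i=(1-\beta)/(1+\beta)$ otherwise. It adds two-sided geometric noise and clips the result to $[n]$. It is $\eta$-private and satisfies RM, RH and S.

**Definition 1 (Effective budget).** $M$ *simulates* $M'$ if $M'=TM$ for some column stochastic matrix $T$. We write $\operatorname{eff}(M)$ for the supremum of the $\eta\ge0$ such that $M$ simulates $\mathrm{GM}_\eta$.

Post-processing preserves privacy, so $\operatorname{eff}(M)\le\epsilon$ when $M$ is $\epsilon$-private.

**Definition 2 (Variance).** $V(M)$ is the infimum of $\max_j\operatorname{Var}[\phi(i)\mid j]$ over functions $\phi:[n]\to\mathbb R$ with $\mathbb E[\phi(i)\mid j]=j$ for all $j$. It is infinite if there is no such function.

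If $M$ simulates $\mathrm{GM}_\eta$ with $\eta>0$, then
$$V(M)\le 2\beta/(1-\beta)^2\le 2/\eta^2. \tag{1}$$
To see this, replace the outputs $0$ and $n$ of $\mathrm{GM}_\eta$ by $-\beta/(1-\beta)$ and $n+\beta/(1-\beta)$. The result is the conditional mean of the unclipped noisy count, which is unbiased with variance $2\beta/(1-\beta)^2$. Neither this conditioning nor averaging over the randomness of $T$ increases variance.

**Definition 3 (Retained fraction).** For a set $P$ of properties, let
$$\kappa(P)=\begin{cases}\min(1,\frac1n+\epsilon)&\text{if $P$ contains RM and at least one of F, CH, CM},\\ \min(1,\frac1n+n\epsilon)&\text{if $P$ contains RM and WH, and none of F, CH, CM},\\ 1&\text{otherwise.}\end{cases}$$

We call $1,\dots,n-1$ the *interior* indices. We write $u_+=\max(u,0)$ and $\Delta^2g(j)=g(j-1)-2g(j)+g(j+1)$. All constants in asymptotic notation are absolute.

### B. Prior Work and Existing Mechanisms

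The closest work is [1], which supplies the model and the properties. It compares mechanisms mainly by $\mathbb L_0$, the error probability under a uniform prior multiplied by $(n+1)/n$. It also observes that EM is not a post-processing of GM, using a test of Gupte and Sundararajan [3]. We study the reverse direction quantitatively. We know of no earlier bounds on either of our measures under the constraints in the first two rows of Table I, or under all properties other than RM.

**Universal optimality.** Ghosh, Roughgarden and Sundararajan [2] consider users with a prior on the count and a loss that, for each true count, is a nondecreasing function of the absolute error. For each such user, some post-processing of $\mathrm{GM}_\eta$ is optimal among $\eta$-private mechanisms. Hence a mechanism that simulates $\mathrm{GM}_\eta$ serves all these users as well as any $\eta$-private mechanism does. This motivates Definition 1. Simulation itself is Blackwell's order on experiments [4].

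**Other constraints.** Kohli and Laskowski [5] require a count mechanism to preserve a target distribution. Rassouli and Varasteh [6] find the minimax error probability for range-restricted counts under $(\epsilon,\delta)$-privacy. They also exhibit an optimal mechanism of deficient rank, which shows that a particular optimizer can discard information. Our impossibility results apply to every mechanism with the specified properties.

**Techniques.** Our tilted mechanism is an exponential mechanism [7] with a specially chosen base measure. Lemma 3 is a position-dependent analogue of the three-point debiasing formula for geometric noise of Hillebrand et al. [8], and an instance of the classical fact that Green's matrices have tridiagonal inverses [9]. Lemma 5 uses the standard inverse positivity of M-matrices [10]. The passage from $\chi^2$-divergence to variance is the Hammersley–Chapman–Robbins argument [11].

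## III. Limits of Constrained Mechanisms

The loss arises at the ends of the range. Under RM, the only output that can favor a count of $0$ over a count of $1$ is the output $0$. GM uses that output often, but the honesty and fairness constraints make it rare.

**Lemma 1.** *Let $M$ be $\epsilon$-private with properties $P$. The total variation distance $\mathrm{TV}$ between its columns $0$ and $1$ is at most $2\kappa(P)\epsilon$.*

*Proof.* Privacy alone gives $\mathrm{TV}\le1-\alpha\le\epsilon$. Now assume RM, and put $x=M(0,0)$. Since $M(i,0)\le M(i,1)$ for all $i\ge1$,
$$\mathrm{TV}=M(0,0)-M(0,1)\le(1-\alpha)x. \tag{2}$$

Under F or CH we have $M(k,k)\ge\alpha^kx$. For CH this follows from $M(k,k)\ge M(0,k)$. Hence $M(k,0)\ge\alpha^{2k}x$, and summing column $0$ gives
$$x\le\Big(\sum_{k=0}^n\alpha^{2k}\Big)^{-1}=1-\alpha^2+\frac{\alpha^{2n+2}}{\sum_{k=0}^n\alpha^{2k}}\le2\epsilon+\frac1{n+1}.$$

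Under WH, put $t_j=\sum_{i\le j}M(i,j)$. Then
$$t_{j+1}\ge\alpha t_j+\frac1{n+1}\ge t_j-\epsilon+\frac1{n+1}.$$
Since $t_0=x$ and $t_n=1$, we get $x\le\frac1{n+1}+n\epsilon$. Substituting these bounds in (2) completes the proof. ∎

**Theorem 1.** *Let $M$ be $\epsilon$-private with properties $P$, where $0<\epsilon\le1$, and let $\kappa=\kappa(P)$.*

1. *$\operatorname{eff}(M)\le5\kappa\epsilon$.*
2. *$V(M)\ge1/(8\kappa\epsilon^2)$.*
3. *If $m\ge1/(\kappa\epsilon^2)$ counts are released independently through $M$, every estimator of their sum has worst-case mean squared error $\Omega(m/(\kappa\epsilon^2))$.*

*Proof.* Columns $0$ and $1$ of $\mathrm{GM}_\eta$ are at distance $\tanh(\eta/2)$, which is at least $0.4\eta$ for $\eta\le1$. Post-processing cannot increase this distance, so Lemma 1 gives the first claim.

Next, omitting zero rows,
$$\chi^2:=\sum_i\frac{(M(i,1)-M(i,0))^2}{M(i,0)}\le(e^\epsilon-1)\cdot2\,\mathrm{TV}\le8\kappa\epsilon^2 .$$
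An unbiased $\phi$ satisfies $\sum_i\phi(i)(M(i,1)-M(i,0))=1$. By Cauchy–Schwarz, $\operatorname{Var}[\phi\mid0]\cdot\chi^2\ge1$, which gives the second claim.

For the third, let $p=(m\kappa\epsilon^2)^{-1/2}$, so that $p\le1\le mp$. Let $\Pr_0$ refer to all counts being zero, and $\Pr_p$ to independent Bernoulli($p$) counts. For any event $A$ determined by the estimator, Cauchy–Schwarz gives
$$\Pr\nolimits_p[A]^2\le(1+p^2\chi^2)^m\Pr\nolimits_0[A]\le e^8\Pr\nolimits_0[A].$$
Take $A$ to be the event that the estimate is at least $mp/4$. If $\Pr_p[A]\ge1/16$, the error on the zero input is at least $mp/4$ with constant probability. Otherwise, the Paley–Zygmund inequality shows that under $\Pr_p$ the true sum is at least $mp/2$ with probability at least $1/8$. The error is then at least $mp/4$ with probability at least $1/16$. In both cases some input has mean squared error $\Omega(m^2p^2)$. ∎

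The first bound is witnessed by a single user in the sense of [2], who has a uniform prior on $\{0,1\}$ and wants to guess the count. It therefore does not depend on our demand for exact simulation.

**Example 1.** Take $n=12$ and $\alpha=10/11$, so $\epsilon\approx0.095$. The $\mathbb L_0$ scores of GM and EM are close, at $0.952$ and $0.972$. Summing the middle column, as in [1], shows that a fair mechanism has diagonal at most $1/(1+2\sum_{k=1}^6\alpha^k)<0.103$. By (2), every fair, row monotone mechanism has effective budget below $0.019$, less than a fifth of what it spends.

## IV. Matching Mechanisms

### A. The Tilted Mechanism

We build a mechanism one column at a time. To pass from input $j$ to input $j+1$, we multiply the probabilities of the outputs $0,\dots,j$ by $1-\gamma$ and renormalize. The first column is chosen to produce the diagonal we want.

For $\gamma\in(0,1)$ and $t\in[0,1]$, let
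$$\rho(t)=\frac{(1-\gamma)t}{1-\gamma t},\qquad d(t)=t-\rho(t)=\frac{\gamma t(1-t)}{1-\gamma t}.$$
The function $\rho$ is increasing. Writing $1-\gamma t=(1-t)+(1-\gamma)t$ shows that
$$\gamma t(1-t)\le d(t)\le\min\Big(\gamma t,\ \frac{\gamma}{2-\gamma}\Big). \tag{3}$$

**Definition 4 (Tilted mechanism).** A pair $x>0$, $y\ge\gamma/4$ is *admissible* if the sequence $t_0=x$, $t_{j+1}=\rho(t_j)+y$ satisfies
$$t_0\le\dots\le t_{n-1}<1\quad\text{and}\quad\rho(t_{n-1})+x=1.$$
For such a pair put $s_j=1-\gamma t_j$ and $r_j=(1-\gamma)/s_j$, for $0\le j<n$. Let $y_0=y_n=x$, and $y_i=y$ for interior $i$. The *tilted mechanism* is
$$W(i,j)=\begin{cases}y_i\,s_js_{j+1}\cdots s_{i-1}&j<i,\\ y_i&j=i,\\ y_i\,r_ir_{i+1}\cdots r_{j-1}&j>i.\end{cases}$$

**Lemma 2.** *$W$ is a mechanism with properties RM and S, and $r_j=s_{n-1-j}$. It is $\epsilon$-private if $1-\gamma\ge e^{-\epsilon}$. If $x=y$, it has all seven properties.*

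*Proof.* Set $t_n=1$. Since $r_jt_j=\rho(t_j)$, upward induction gives $\sum_{i\le j}W(i,j)=t_j$. Since $s_j(1-\rho(t_j))=1-t_j$, downward induction gives $\sum_{i>j}W(i,j)=1-t_j$. Thus the columns sum to one. All $r_j$ and $s_j$ lie in $[1-\gamma,1]$. This gives privacy and RM, and also CM when the diagonal is constant.

The map $\sigma=1-\rho$ is an involution, and the recursion reads $t_{j+1}+\sigma(t_j)=1+y$ for $j\le n-2$. The sequence $\sigma(t_{n-1-j})$ obeys the same recursion and also starts at $x$, so it equals $t_j$. Hence $r_j=1-\gamma\sigma(t_j)=s_{n-1-j}$, which gives S. ∎

Every function of the count has a simple unbiased estimator under $W$.

**Lemma 3.** *Let $A_i=s_i/(\gamma y_i)$ for $i<n$, let $B_i=r_{i-1}/(\gamma y_i)$ for $i>0$, and let $A_n=B_0=0$. For any $g:[n]\to\mathbb R$, the function*
$$\hat g(i)=g(i)+A_i\big(g(i)-g(i+1)\big)+B_i\big(g(i)-g(i-1)\big)$$
*satisfies $\sum_i\hat g(i)W(i,j)=g(j)$ for all $j$.*

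*Proof.* The claim is clear for constants, so by linearity it suffices to take $g(j)=\mathbf 1[j>k]$ with $k<n$.

The function $\hat g$ is supported on $i\ge k$, and on these rows the columns $j\le k$ are proportional. Its mean in column $k$ is $1-t_k-s_k/\gamma+s_kr_k/\gamma=0$.

Similarly, $1-\hat g$ is supported on $i\le k+1$, and on these rows the columns $j\ge k+1$ are proportional. Its mean in column $k+1$ is $r_kt_k+r_ks_k/\gamma-r_k/\gamma=0$. ∎

**Lemma 4.** *$\operatorname{eff}(W)\ge\gamma\min(x,\frac14)$ and $V(W)\le28/(\gamma^2x)$.*

*Proof.* Put $x'=\min(x,\frac14)$ and $\beta=e^{-\eta}=1-\gamma x'$. Apply Lemma 3 to each row of $\mathrm{GM}_\eta$. This gives a matrix $T$ with $TW=\mathrm{GM}_\eta$, whose columns sum to one because $\hat1=1$.

We must show that $\hat g\ge0$ for $g(j)=\beta^{|j-k|}$. This is clear at $i=k$, and by symmetry we may assume $i>k$. For $i<n$, we use $s_i\ge1-\gamma$ and $r_{i-1}\le1-\gamma x\le\beta$ to get
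$$\frac{\hat g(i)}{g(i)}=1+\frac{x'}{y}\Big(s_i-\frac{r_{i-1}}\beta\Big)\ge1-\frac{\gamma x'}y\ge0.$$
For $i=n$ the ratio is $1-\frac{1-\gamma x}{\gamma x}\cdot\frac{\gamma x'}{1-\gamma x'}\ge0$. So $\operatorname{eff}(W)\ge\eta\ge\gamma x'$.

By Lemma 3, $\phi(i)=i-A_i+B_i$ is unbiased for $j$, and $\phi(i)^2-A_i-B_i-(A_i-B_i)^2$ is unbiased for $j^2$. Hence
$$\operatorname{Var}[\phi\mid j]=\mathbb E\big[A_i+B_i+(A_i-B_i)^2\mid j\big].$$
For interior $i$, the expression in brackets is at most $2/(\gamma y)+1/y^2\le24/\gamma^2$. Each extreme output has probability at most $x$, and so contributes at most $1/\gamma+1/(\gamma^2x)$. ∎

**Theorem 2.** *Let $n\ge1$ and $\gamma\in(0,1)$.*

1. *There is an admissible pair with $x=y\ge\max(\frac1{n+1},\frac\gamma4)$.*
2. *If $\frac1{n+1}>\frac\gamma{2-\gamma}$, there is an admissible pair with $x\ge y=\frac1{n+1}$ and $x=\Omega(\min(1,\frac1n+n\gamma))$.*

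*Proof.* Extend $\rho$ by $\rho(t)=1$ for $t>1$. Then $\rho(t_{n-1})+x$ is continuous in $(x,y)$. If it equals $1$ with $x>0$, then $t_0,\dots,t_{n-1}<1$, since a term that is at least $1$ forces all later terms to be at least $1$.

For the first claim take $x=y$. The expression is $0$ at $y=0$ and $2$ at $y=1$, so it equals $1$ somewhere in between. The sequence $0,t_0,\dots,t_{n-1},1$ is then an orbit of the increasing map $\rho+y$, so it increases. Its steps are at most $y$, giving $y\ge1/(n+1)$. If $y<\gamma/4$, then by (3) the map would send $[0,\frac12]$ into itself, and the orbit could not reach $1$.

For the second claim fix $y=1/(n+1)>\gamma/2$. The expression is at most $1$ at $x=y$ and equals $2$ at $x=1$, so it equals $1$ for some $x\ge y$. By (3), the steps $y-d(t_j)$ lie in $[0,y]$. Summing the recursion gives
$$x=y+\tfrac12\sum_{j<n}d(t_j).$$
If $x\ge1/4$ we are done. Otherwise the sequence climbs from below $1/4$ to above $3/4$, so at least $\lfloor1/(2y)\rfloor\ge(n+1)/4$ terms lie in $[\frac14,\frac34]$. Each of these has $d(t_j)\ge3\gamma/16$. ∎

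### B. Dropping Row Monotonicity

Without RM, many outputs can share the task of separating $0$ from $1$. However, GM is invertible, so a mechanism that simulates it has no spare outputs. The outputs that take on this task must still carry their own information, and must still form monotone columns. We show that this can be arranged.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $0<\epsilon\le1$, some $\epsilon$-private mechanism satisfies F, CM, CH, RH, WH and S and simulates $\mathrm{GM}_\eta$ for some $\eta\ge c\epsilon$.*

The proof is in the Appendix. It rests on the following lemma, which lets us establish exact simulation by checking convexity inequalities and two boundary conditions.

**Lemma 5.** *Let $n\ge3$ and $\lambda>0$, and let $G:[n]\to(0,\infty)$ satisfy $\Delta^2G(j)<\lambda G(j)$ for all interior $j$. Suppose that for each interior $o$ there is a function $h_o:[n]\to(0,\infty)$ with*
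$$\frac{h_o(1)}{h_o(0)}=\frac{G(1)}{G(0)},\qquad\frac{h_o(n-1)}{h_o(n)}=\frac{G(n-1)}{G(n)},$$
*and with $\Delta^2h_o(j)\ge\lambda h_o(j)$ for all interior $j\ne o$. Then $G$ is a nonnegative combination of the $h_o$.*

*Proof.* Functions with these boundary ratios are determined by their interior values. On those values, $\mathcal L=\lambda-\Delta^2$ acts as a symmetric matrix. Let $Z(o,j)=(\mathcal Lh_o)(j)$. The off-diagonal entries of $Z$ are nonpositive, and
$$\sum_jZ(o,j)G(j)=\sum_jh_o(j)(\mathcal LG)(j)>0 .$$
After a positive rescaling of its rows and columns, $Z$ is therefore the identity minus a nonnegative matrix with row sums below one. The geometric series shows that $Z^{-1}$ exists and is nonnegative. In particular, $\mathcal L$ is invertible. The coefficients $c=(\mathcal LG)Z^{-1}$ are nonnegative and satisfy $\mathcal L(\sum_oc_oh_o)=\mathcal LG$, so $\sum_oc_oh_o=G$. ∎

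### C. Comparing Mechanisms

We can now establish Table I.

**Theorem 4.** *Let $n\ge1$ and $0<\epsilon\le1$, let $P$ be any subset of the seven properties, and let $\kappa=\kappa(P)$. Over $\epsilon$-private mechanisms with properties $P$,*
$$\sup_M\operatorname{eff}(M)=\Theta(\kappa\epsilon)\qquad\text{and}\qquad\inf_MV(M)=\Theta\big(1/(\kappa\epsilon^2)\big),$$
*and a single mechanism attains both orders. When $m\ge1/(\kappa\epsilon^2)$ counts are released independently through one such mechanism, the best worst-case mean squared error for their sum is $\Theta(m/(\kappa\epsilon^2))$.*

*Proof.* Theorem 1 gives one direction of each claim. For the other, let $\gamma=1-e^{-\epsilon}=\Theta(\epsilon)$ and choose a mechanism as follows.

- If $P$ does not contain RM, use Theorem 3 and (1).
- If $P\subseteq\{\mathrm{RM},\mathrm{RH},\mathrm S\}$, use $\mathrm{GM}_\epsilon$ and (1).
- If $P$ contains RM and one of F, CH, CM, use the first part of Theorem 2 with Lemmas 2 and 4.
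- In the remaining case, RM, WH and S suffice. If $\frac1{n+1}\le\frac\gamma{2-\gamma}$, then $\mathrm{GM}_\epsilon$ has these properties. Otherwise use the second part of Theorem 2 with Lemmas 2 and 4.

For $m$ counts, add up the unbiased estimates. ∎

## V. Concluding Remarks

The spikes of GM at $0$ and $n$ are undesirable in a raw release, but under row monotonicity they carry all the evidence in favor of an extreme count over its neighbor. Removing them has a cost that $\mathbb L_0$ does not reveal. The hard inputs are counts near the ends of the range, such as arise for rare attributes. Our bounds are worst-case, and do not conflict with the good performance of EM on balanced data reported in [1].

We have not determined the sharp constants, or whether EM itself attains the orders in the first row of Table I. The most useful next step would be a version of Theorem 3 with a practical constant.

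## Appendix: Proof of Theorem 3

We perturb the fair tilted mechanism near each end of the range, using a chain of blocks of outputs whose lengths grow geometrically. The largest blocks are made sensitive to small counts. Each block passes one oscillating component of its information to the next smaller block, and the smallest passes its component to output $0$. We also add convexity near the diagonal, which allows this transfer to be undone with nonnegative weights.

Throughout, $Q$ is a sufficiently large absolute integer constant, and **implied constants do not depend on $Q$**. We write $\delta_o$ for the unit vector at $o$. For a weight vector $\phi$, we write $\phi M$ for the function $j\mapsto\sum_i\phi(i)M(i,j)$. On matrices, $\Delta^2$ acts on the input $j$.

### A. The base mechanism

Let $\gamma=Q^{-120}\epsilon$, and let $W$ be the fair tilted mechanism from Theorem 2, with diagonal $y$. If $y\ge Q^{-81}$, then the proof of Lemma 4 shows that $W$ itself suffices, with $c=Q^{-201}$.

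So assume $y<Q^{-81}$, and put $L=\lfloor1/(100y)\rfloor$. Then
$$L\ge2Q^{80},\qquad100L\le n+1,\qquad\gamma L\le1/25.$$
We work in the window $I=[0,8L]$ and its mirror image under $i\mapsto n-i$, which are disjoint. We need three facts.

**(W1)** *Entries of a row or column of $W$ at distance at most $8L$ are within a factor $2$. In particular, $y/2\le W(i,j)\le y$ on $I\times I$.*

This holds because $(1-\gamma)^{8L}\ge1/2$.

**(W2)** *For $3L\le i<8L$ and $j\in I$, we have $|W(i+1,j)-W(i,j)|=\Omega(\gamma y)$.*

On $I$ we have $t_i\le(i+1)y\le1/8$. So $d(t_i)\le\gamma/8\le y/2$, and hence $t_i\ge(i+1)y/2$. The ratio of the smaller entry to the larger is $s_i$ or $r_i$. For $3L\le i<8L$, both $1-s_i=\gamma t_i$ and $1-r_i\ge\gamma(1-t_i)$ are $\Omega(\gamma)$.

**(W3)** *If $\phi\ge0$ and $g=\phi W$, then $\Delta^2g(j)\ge\gamma y\,\big(g(j)/16-3\phi(j)\big)$ for interior $j$.*

For $j<i$, put $t=t_{j-1}$. Since $t_j=t+y-d(t)\ge t$,
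$$\frac{\Delta^2W(i,j)}{W(i,j)}=\gamma\Big(\frac{t_j}{s_j}-t\Big)\ge\gamma\big(y-d(t)+\gamma t^2\big).$$
If $\gamma t\le y/2$, then $y-d(t)\ge y/2$. Otherwise $\gamma t^2\ge y^2/(4\gamma)\ge y/16$, and $y-d(t)\ge0$. So the ratio is at least $\gamma y/16$. The case $j>i$ is symmetric, and $\Delta^2W(j,j)\ge-2\gamma y$. Summing over $i$ gives the claim.

### B. The construction

**Added convexity.** Let $R_i=Q^{-18}(L-|i-4L|)_+$ and
$$E(i,j)=(R_i-|i-j|)_+^2/R_i,$$
with $E(i,j)=0$ when $R_i=0$. This expression is $2$-Lipschitz in $j$ and $1$-Lipschitz in $R_i$. Moreover:

- $\Delta^2E(i,i)\ge-4$, and it equals $-4+2/R_i$ when $R_i\ge1$.
- For $j\ne i$ and $R_i>0$, we have $0\le\Delta^2E(i,j)\le2/R_i$. The value is $2/R_i$ if $|i-j|\le R_i-1$, and $0$ if $|i-j|\ge R_i+1$.

**Blocks.** Define consecutive disjoint integer intervals $S_k=[b_k,b_k+Q^6p_k]$, where $b_1=3L+Q^{80}$ and $p_k=2\lceil R_{b_k}/Q^7\rceil$. Stop at the block $S_q$ that contains $4L$.

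There are at least two blocks, and all lie in $(3L,5L)$. A block containing $i$ has length $\Theta(R_i/Q)$, and consecutive $p_k$ are within a factor $2$. Also $p_1=2Q^{55}$, while $p_{q-1}$ and $p_q$ are $\Theta(Q^{-25}L)$.

With $\theta=2\pi(i-b_k)/p_k$, define
$$v_k(i)=\frac{1-\cos\theta}{1-\cos(2\pi/p_k)}\quad\text{for }0\le\theta\le2\pi Q^6,$$
$$a_k(i)=\frac{1+\cos\theta}{(Q^6-1)p_k}\quad\text{for }\pi\le\theta\le2\pi Q^6-\pi,$$
and let both be zero elsewhere. Put $\chi_k=\Delta^2v_k$ and $a_0=\delta_0$.

The function $\chi_k$ equals $2\cos\theta$ inside $S_k$, equals $1$ at its endpoints, and vanishes elsewhere. Summing over full periods shows that each $a_k$ is a probability vector, and that
$$\langle a_k,\chi_l\rangle=\mathbf 1[k=l]. \tag{4}$$
We have $v_k=O(p_k^2)$, with increments $O(p_k)$. Thus $\chi_k$ sums to $O(p_k)$ over any interval, and to zero over $S_k$. For $k\ge1$ we have $a_k=O(Q^{-6}/p_k)$, with increments $O(Q^{-6}/p_k^2)$.

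**Transfer and boundary terms.** Set
$$H(i,j)=4\sum_{k=1}^q\big(a_k(i)-a_{k-1}(i)\big)v_k(j),$$
$$J(i,j)=-Q^{-50}\big(a_q(i)-a_{q-1}(i)\big)(L-j)_+^2,$$
and let $Y=E+H+J$. The columns of $H$ and $J$ sum to zero. On rows $i\ge1$, the bounds above show that their increments in either index are $O(Q^{-6})$. Row $0$ of $Y$ is $-4v_1$.

**Restoring the diagonal and the column sums.** Choose a cutoff $\omega:[n]\to[0,1]$ that equals $1$ on $[3L,5L]$ and vanishes outside $(2L,6L)$, with increments $O(1/L)$ and second differences $O(1/L^2)$. Choose a tent-shaped probability vector $\tau$ on $(6L,8L)$, with values $O(1/L)$ and increments $O(1/L^2)$. Let
$$C(j)=\sum_iE(i,j)-\omega(j)\sum_iY(i,i),\qquad N(i,j)=-Y(i,i)\,\omega(j)-\tau(i)\,C(j).$$
The sequence $Y(i,i)$ is supported where $\omega=1$, and the supports of $C$ and $\tau$ are disjoint. So $X=Y+N$ has zero diagonal and zero column sums, and it is supported in $I\times I$. Writing $X^*(i,j)=X(n-i,n-j)$, our mechanism is
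$$M=W+Q^5\gamma y\,(X+X^*).$$

**Lemma 6.** *The increments of $N$ in either index are $O(Q^{-6})$, and $|\Delta^2N|=O(Q^{-6}/L)$.*

*Proof.* We first show that $\sum_i\Delta^2E(i,j)=O(Q^{-6})$.

If $R_j\ge Q^6$, every contributing row has $R_i=(1+O(Q^{-18}))R_j$. The diagonal term is $-4+O(1/R_j)$, and the others sum to $4+O(Q^{-18}+1/R_j)$.

If $R_j<Q^6$, replace each $R_i$ by $R_j$. The sum then telescopes to zero. The replacement affects $O(Q^6)$ terms, each by $O(Q^{-12})$.

Next, $Y(i,i)$ has increments $O(Q^{-6})$ and is supported in $(3L,5L)$, so it is $O(Q^{-6}L)$. It follows that $|\Delta^2C|=O(Q^{-6})$. As $C$ is supported in $(2L,6L)$, its increments are $O(Q^{-6}L)$ and its values are $O(Q^{-6}L^2)$. The bounds on $\omega$ and $\tau$ now give the lemma. ∎

### C. Privacy and structural properties

The entries of $X$ are $O(Q^{-6}L)$ for $i\ge1$, and $O(Q^{110})$ for $i=0$. By (W1),
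$$M(i,j)=(1+O(1/Q))\,W(i,j). \tag{5}$$
Hence $M$ has positive entries. By construction it is column stochastic, fair and symmetric.

Along a row, the increments of $X$ are $O(Q^{55})$. So adjacent entries in a row of $M$ have ratio $1+O(Q^{60}\gamma)=1+O(Q^{-60}\epsilon)$, and $M$ is $\epsilon$-private.

For CM it suffices to consider the left window. Row $0$ is only decreased, and only off the diagonal, which preserves CM. Rows $1,\dots,3L$ are unchanged. For $3L\le i<8L$, the difference $E(i+1,j)-E(i,j)$ has the sign required by CM, up to an error $Q^{-18}$ caused by the change in $R_i$. The other terms of $X$ contribute $O(Q^{-6})$. The adverse change in $M$ is thus $O(\gamma y/Q)$, which is smaller than the gap in (W2).

So CM holds, and CH, WH and RH follow.

### D. Nonnegative weights

**Lemma 7.** *For each interior $o$ there is a nonzero $\phi\ge0$ such that, with $g=\phi W$:*

1. *$Q^5\Delta^2\big(\phi(Y+Y^*)\big)(j)\ge3\phi(j)$ for all interior $j\ne o$;*
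2. *$\phi J=\phi J^*=0$;*
3. *$y\phi(0)=O(Q^{-61})\,g(0)$ and $y\phi(n)=O(Q^{-61})\,g(n)$.*

*Proof.* If $o$ is in no block or mirrored block, take $\phi=\delta_o$. By symmetry, we may otherwise assume that $o$ is in a block. Put
$$R=R_o,\qquad D=Q^2R,\qquad f(i)=(D-|i-o|)_+^2,\qquad\psi=f+6DR^2\delta_o .$$
Here $R\ge Q^{62}$. Every $i$ within $2D$ of $o$ lies in $(3L,5L)$ and has $|R_i-R|\le2Q^{-16}R$. The blocks in this range have length $\Theta(R/Q)$ and $p_k=\Theta(R/Q^7)$.

Let $\mu_k=\langle\psi,a_k\rangle$. Let $z_k=\mu_{k+1}-\mu_k$ for $1\le k<q$, and $z_q=0$. Let $w$ equal $R^2/Q$ on each block $S_k$ with $z_k\ne0$, and also on $S_q$ if $z_{q-1}\ne0$. Elsewhere $w=0$. Define
$$\phi=\psi+\sum_{k=1}^qz_k\chi_k+\mu_1\delta_0+w .$$
All blocks on which $w\neq0$, and their successors, lie within $D+O(R/Q)$ of $o$. In particular, $\phi$ is supported in $I$, so $\phi Y^*=\phi J^*=0$.

*Nonnegativity.* Let $i\in S_k$. Since $\sqrt f$ is $1$-Lipschitz, the contribution of $f$ to $|z_k|$ is
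$$O\big((R/Q)\sqrt{f(i)}+R^2/Q^2\big)\le f(i)/4+O(R^2/Q^2).$$
The atom at $o$ contributes $O(Q^3R^2)$. It does so only if $o\in S_k\cup S_{k+1}$, in which case $f(i)\ge Q^4R^2/2$. Hence $2|z_k|\le f(i)+w(i)$. As $|\chi_k|\le2$, we get $\phi\ge0$.

The same estimates give $|z_k|=O(Q^3R^2)$, and $\phi(j)=O(Q^4R^2)$ for $j\ne0,o$.

*Claims 2 and 3.* By (4), $\langle\phi-w,a_k\rangle$ equals $\mu_{k+1}$ for $0\le k<q$, and equals $\mu_q$ for $k=q$. Therefore
$$\langle\phi-w,\ a_k-a_{k-1}\rangle=z_k\qquad(1\le k\le q). \tag{6}$$
Since $z_q=0$ and $w$ takes the same value on the last two blocks, $\phi J=0$.

Each $\chi_k$ sums to zero, so $\|\phi\|_1\ge\|\psi\|_1$. Since $a_1=O(Q^{-61})$, we get $\phi(0)=\mu_1=O(Q^{-61})\|\phi\|_1$. By (W1), $g(0)\ge y\|\phi\|_1/2$. Together with $\phi(n)=0$, this gives Claim 3.

*Claim 1.* Fix an interior $j\ne o$. If $|j-o|>D+R/2$, then $\phi(j)=0$ and $\Delta^2(\phi H)(j)=0$. The claim follows because the rows of $E$ are convex off the diagonal.

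Suppose instead that $|j-o|\le D+R/2$. By (6),
$$\Delta^2(\phi H)(j)=4\sum_kz_k\chi_k(j)+O(R^2/Q). \tag{7}$$
Let $\ell=\lfloor(1-Q^{-15})R\rfloor$, and let $\mathcal A$ denote the average over the $2\ell$ points $i$ with $1\le|i-j|\le\ell$. At these points $\Delta^2E(i,j)=2/R_i=(2+O(Q^{-15}))/\ell$. Since $\phi\ge0$ and $\mathcal A\phi=O(Q^4R^2)$,
$$\Delta^2(\phi E)(j)\ge4\mathcal A\phi-4\phi(j)-O(R^2/Q). \tag{8}$$

When we add (7) and (8), the terms $z_k\chi_k(j)$ cancel. In $\mathcal A\sum_kz_k\chi_k$, complete blocks contribute zero. There are at most four partial blocks, each contributing $O(|z_k|p_k/R)=O(R^2/Q^4)$. Using $0\le w\le R^2/Q$, we obtain
$$\tfrac14\Delta^2(\phi Y)(j)\ge\mathcal A\psi-f(j)-O(R^2/Q).$$

We now show that $\mathcal A\psi-f(j)=\Omega(R^2)$.

- If $|j-o|\le\ell$, the atom contributes at least $3DR$. Since $f$ is $2D$-Lipschitz, $\mathcal Af-f(j)\ge-2DR$.
- If $|j-o|>\ell$, put $t=D-|j-o|\ge-R/2$. For $1\le u\le\ell$,
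$$f(j+u)+f(j-u)-2f(j)=(t+u)_+^2+(t-u)_+^2-2t_+^2\ge(u-R/2)_+^2,$$
because the middle expression is nondecreasing in $t$. The average over $u$ is $\Omega(R^2)$.

Thus $Q^5\Delta^2(\phi Y)(j)=\Omega(Q^5R^2)$, which exceeds $3\phi(j)=O(Q^4R^2)$. ∎

### E. Simulating the geometric mechanism

Let $\eta=Q^{-52}\gamma$ and $\lambda=\gamma y/32$, and let $G$ be any row of $\mathrm{GM}_\eta$. Since $\gamma\le4y$, we have $\Delta^2G\le2\eta^2G<\lambda G$ on the interior. The boundary ratios of $G$ are $e^{\pm\eta}$. We construct the functions required by Lemma 5.

Fix an interior $o$, and take $\phi$ and $g$ from Lemma 7. Let $U$ be either $S_{q-1}$ or $S_q$, and let $U'$ be the mirror image of either of these. For each of the four choices, put
$$\phi'=\phi+Q^{-6}g(0)\mathbf 1_U+Q^{-6}g(n)\mathbf 1_{U'},\qquad g'=\phi'W,\qquad h=\phi'M .$$

**Convexity.** Let $j\ne o$ be interior. By (W3),
$$\frac{\Delta^2h(j)}{\gamma y}\ge\frac{g'(j)}{16}-3\phi'(j)+Q^5\Delta^2\big(\phi'(X+X^*)\big)(j).$$
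By Lemma 7, the terms $-3\phi(j)$ and $Q^5\Delta^2(\phi(Y+Y^*))(j)$ have a nonnegative sum. Apart from $g'(j)/16$, the remaining terms vanish outside the two windows. For $j\in I$ they are
$$-3Q^{-6}g(0)\mathbf 1_U(j)+Q^{-1}g(0)\,\Delta^2(\mathbf 1_UY)(j)+Q^5\Delta^2(\phi'N)(j).$$
The definitions of $E$, $H$ and $J$ give $\Delta^2(\mathbf 1_UY)\ge-O(1)$. By (W1), $g(0)\le2g'(j)$ and $\sum_{i\in I}\phi'(i)=O(Lg'(j))$. With Lemma 6, the displayed sum is therefore at least $-O(g'(j)/Q)$. The other window is symmetric. Using (5), we conclude that $\Delta^2h(j)\ge\lambda h(j)$.

**Boundary ratios.** We first check that $g'(0)=O(g(0))$. The weights on $U$ contribute $O(Q^{-6}g(0))$. By (W1), those on $U'$ contribute $O(Q^{-6}Lg(n)W(n,0))$. This is also $O(Q^{-6}g(0))$, because column monotonicity of $W$ gives
$$g(n)W(n,0)\le y\|\phi\|_1W(n,0)\le y\,g(0).$$

For $i\ge1$ we have $W(i,1)-W(i,0)=\gamma yW(i,1)$, and $|W(0,1)-W(0,0)|\le\gamma y$. By Claim 3 of Lemma 7 and $y<Q^{-81}$,
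$$|g'(1)-g'(0)|\le\gamma y\,g'(1)+\gamma y\,\phi(0)=O(Q^{-61}\gamma\,g(0)).$$

In columns $0$ and $1$, the only nonzero part of $X+X^*$ is $J$. Since $\phi J=0$, its contribution to $h(1)-h(0)$ is
$$\pm\,Q^5\gamma y\cdot Q^{-50}(2L-1)\cdot Q^{-6}g(0)=\pm\,\Theta(Q^{-51}\gamma\,g(0)),$$
with the plus sign for $U=S_q$ and the minus sign for $U=S_{q-1}$. This dominates both $|g'(1)-g'(0)|$ and $\eta h(0)=O(Q^{-52}\gamma\,g(0))$. Hence the choice of $U$ gives either sign to
$$h(1)-\frac{G(1)}{G(0)}\,h(0),$$
whatever the choice of $U'$. In the same way, $U'$ controls the sign of the corresponding expression at $n$.

For each $U'$, take the convex combination of the two choices of $U$ that makes the expression at $0$ vanish. The two resulting functions have opposite signs for the expression at $n$, so a convex combination of them makes both expressions vanish. Call it $h_o$. It is positive, it satisfies the convexity inequality, and it is a nonnegative combination of the rows of $M$.

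**Conclusion.** By Lemma 5, every row of $\mathrm{GM}_\eta$ is a nonnegative combination of the rows of $M$. That is, $\mathrm{GM}_\eta=TM$ with $T\ge0$. The matrix $(\beta^{|i-j|})$ has determinant $(1-\beta^2)^n\ne0$, so $\mathrm{GM}_\eta$ is invertible, and hence so is $M$. Then $\mathbf 1TM=\mathbf 1=\mathbf 1M$ gives $\mathbf 1T=\mathbf 1$, so $T$ is column stochastic. Thus $M$ simulates $\mathrm{GM}_\eta$ with $\eta=Q^{-172}\epsilon$, and Theorem 3 holds with $c=Q^{-201}$. ∎
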